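\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bT}{\mathbb T}
\newcommand{\1}{\mathbf 1}
\newcommand{\bfh}{\mathbf h}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\frr}{\mathfrak r}
\newcommand{\od}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ep}{\varepsilon}
\newcommand{\tran}{\mathsf T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
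\DeclareMathOperator{\Law}{Law}

\begin{document}

\title[Sharp rates in the grid-sampling limit theorem]{Sharp rates in the grid-sampling limit theorem for reinforcement learning with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bender and Thuan proved that integrals against the random measures which describe the execution of a randomized control on a time grid converge weakly as the mesh-size $h$ tends to zero. Under the same assumptions, we couple these integrals with their limits and bound the uniform distance of the paths in $L^2$. For a time-homogeneous L\'evy measure the error is always $O(h^{1/4})$. Its exact order is $h^{1/2}\log(1/h)$ if the small jumps have power tails of index $\alpha\le 1$, and $h^{1/(2\alpha)}$ if $1<\alpha<2$. In the second regime the error is caused by pairs of jumps which fall into one grid interval and share one sample. The integrands are only bounded and measurable, and no non-degeneracy is required. We deduce that grid-sampling SDEs with controlled diffusion and controlled jumps converge, jointly with their integrators, at an explicit rate.

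\bigskip
\noindent\textbf{Keywords.} Exploratory control; Poisson random measures; Reinforcement learning; Strong approximation; Wasserstein distance.
\end{abstract}

\maketitle

\section{Introduction}

In the approach to continuous-time reinforcement learning initiated by Wang et al.\ \cite{WZZ20}, an agent explores by drawing actions from a measure-valued policy. Independent draws cannot be made at all times in a measurable way, so they are made on a finite grid, see \cite{STZ24}. For systems with controlled diffusion and controlled jumps, Bender and Thuan \cite{BN24} encode these draws in three random measures. Their main result \cite[Theorem 2.7]{BN24} says that the integrals of bounded measurable functions against these measures converge weakly in the Skorokhod space. The limit is driven by white noise martingale measures and by a Poisson random measure with an additional uniform mark. The theorem gives no rate, and the convergence of the associated stochastic differential equations (SDEs) with jumps is left open in \cite[Remark 2.10]{BN24}.

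The quantitative results known to us concern systems without jumps. Jia et al.\ \cite{JOZ25} obtain weak order one for regular data, and pathwise order $1/2$ when the volatility is uncontrolled, see also \cite{CL25}. They show that, with controlled volatility, pathwise convergence for a fixed Brownian motion fails. Joint convergence in law for controlled volatility is established by Kotlov \cite{Ko26} and, in a mean-field model, by Jia et al.\ \cite{JWYY26}. The order $h^{1/2}\log(1/h)$ appears in the latter work in a special case. For time-homogeneous integrands without jumps and equidistant grids, that order follows from the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT76} and its multivariate versions \cite{Za13}. With jumps, the limit is not Gaussian and those theorems do not give the rate.

Our main result (Theorem \ref{thm:main}) is a coupling bound in the uniform norm which holds in the full generality of \cite[Theorem 2.7]{BN24}. Apart from the term $h^{1/2}\log(1/h)$, the bound contains an Orlicz-type functional of the L\'evy measure. It is attained, up to a constant factor, for power tails of every index $\alpha<2$, and it shows a phase transition at $\alpha=1$.

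The order $h^{1/(2\alpha)}$ for $\alpha>1$ has a simple origin. Two jumps in one grid interval receive the same sample, whereas their marks are independent in the limit. About $hy^{-2\alpha}$ intervals contain two jumps larger than $y$, and this number is of order one for $y=h^{1/(2\alpha)}$. The work lies in showing that the many smaller pairs, and the fluctuations of the compensator, cost no more. We set aside a sparse family of jumps, match the largest remaining jump of each interval exactly, and replace the other small jumps by Gaussian processes, one dyadic size at a time. The Gaussian process which comes from the family set aside then absorbs the compensator.

Several tools are borrowed. The Gaussian replacement of small jumps is studied in \cite{AR01}, and blockwise couplings for L\'evy-driven SDEs are used in \cite{Fo11}. The multivariate strong approximation theorems surveyed in \cite{Za13} impose conditions on the covariances which measurable integrands need not satisfy, so we prove the two comparison estimates that we need. Their proofs bound a velocity field along an interpolation, as in \cite{LNP15}, and are related in spirit to Chatterjee's approach \cite{Ch12} to strong embeddings. The logarithmic lower bound is the classical argument of Erd\H os and R\'enyi \cite{ER70}.

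\subsection*{Structure of this article}
Section \ref{sec:main} recalls the setting and presents the main theorem, the matching lower bounds, and the consequence for SDEs. The main theorem is proved in Section \ref{sec:proof}. Appendix \ref{app:comparison} lists the cited inequalities and proves the comparison estimates. The remaining proofs are in Appendix \ref{app:misc}.

\subsection*{Notations}
Let $\bR^q_0:=\bR^q\setminus\{0\}$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\infty$ for the uniform norm, and $\|\cdot\|_r$ for the norm of $L^r(\bP)$, $r<\infty$. The constant $C$ may change from line to line, and $\asymp$ means that the ratio stays between two positive constants. We put
\[
\psi(y):=y\wedge y^2\quad (y\ge0),\qquad \ell=\ell(h):=2+\log(1/h)\quad (0<h\le1).
\]
For c\`adl\`ag processes $Y,Y'$, or their laws, let
\[
\cW(Y,Y'):=\inf \bE\big[\|Y-Y'\|_\infty^2\big]^{1/2},
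\]
where the infimum runs over all couplings on the Skorokhod space. By the gluing lemma, $\cW$ satisfies the triangle inequality. It is subadditive over independent sums. The uniform distance is lower semicontinuous for the Skorokhod topology, so $\cW^2$ is jointly convex \cite[Theorem 4.8]{Vi09}. Thus, if $S$ is measurable with respect to a $\sigma$-field $\cG$,
\begin{equation}\label{eq:conditioning}
\cW(S+Y,S+Y')^2\le \bE\big[\cW(\Law(Y|\cG),\Law(Y'|\cG))^2\big].
\end{equation}
Finally, $\Gamma[A]$ is the law of the continuous centered Gaussian process with independent increments and covariance matrix $\int_0^tA_s\od s$ at time $t$.

\section{Motivation and discussion of the main result}\label{sec:main}

\subsection{Grid-sampling and its random measures}
Let $B$ be a $p$-dimensional Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times\bR^q_0$ with intensity $\nu_t(\od z)\od t$ and compensated measure $\tilde N$. For $R\in[0,\infty]$ define
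\[
\varrho(z):=|z|\1_{\{|z|\le R\}}+\1_{\{|z|>R\}},\qquad c(t):=1+\int\varrho^2\od\nu_t,\qquad \bar c:=\int_0^Tc(t)\od t.
\]
The standing assumption of \cite{BN24} is that $\bar c<\infty$ for one value $R=\frr\in[0,\infty]$. Then $\bar c<\infty$ for all $R\in(0,\infty)\cup\{\frr\}$, and we fix such an $R$.

Let $\Pi$ be a partition of $[0,T]$ into intervals $I_i=(t_{i-1},t_i]$, $i=1,\dots,n$. Let $\xi_1,\dots,\xi_n$ be independent, uniform on $[0,1]^d$ and independent of $(B,N)$, and put $\xi_t:=\xi_i$ for $t\in I_i$. The random measures of \cite{BN24} are
\[
M_D^\Pi=\delta_{\xi_t}(\od u)\od t,\qquad M^\Pi_{B^{(l)}}=\delta_{\xi_t}(\od u)\od B^{(l)}_t,\qquad M_J^\Pi=\delta_{\xi_t}(\od u)N(\od t,\od z).
\]
Integrating bounded measurable $\bR^m$-valued functions $f_0,\dots,f_{p+2}$ against them gives
\begin{align*}
\cX^\Pi_t:={}&\int_0^tf_0(s,\xi_s)\od s+\sum_{l=1}^p\int_0^tf_l(s,\xi_s)\od B^{(l)}_s\\
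&+\int_0^t\!\int_{|z|\le R}f_{p+1}(s,z,\xi_s)|z|\tilde N(\od s,\od z)+\int_0^t\!\int_{|z|>R}f_{p+2}(s,z,\xi_s)N(\od s,\od z).
\end{align*}
For the limit, let $M_D:=\od t\,\od u$ on $[0,T]\times[0,1]^d$. Let $M_{B^{(1)}},\dots,M_{B^{(p)}}$ be white noise martingale measures with intensity $M_D$, and let $M_J$ be a Poisson random measure with intensity $\nu_t(\od z)\od u\,\od t$, all of them independent. Set
\begin{align*}
\cX_t:={}&\int_0^t\!\int f_0\,\od M_D+\sum_{l=1}^p\int_0^t\!\int f_l\,\od M_{B^{(l)}}\\
&+\int_0^t\!\int_{|z|\le R}f_{p+1}|z|\,\od\tilde M_J+\int_0^t\!\int_{|z|>R}f_{p+2}\,\od M_J.
\end{align*}

\subsection{Limit theorem with a rate}
Since $c$ is merely integrable, we measure the mesh-size with the clock that it defines:
\[
h=h(\Pi):=\max_{1\le i\le n}\frac1{\bar c}\int_{I_i}c(t)\od t.
\]
If $\nu_t$ does not depend on $t$, then $h=|\Pi|/T$, where $|\Pi|:=\max_i(t_i-t_{i-1})$. In general $h\to0$ as $|\Pi|\to0$. The contribution of the jumps is described by
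\[
\ep(h):=\inf\Big\{\ep>0:\ \int\psi(\varrho/\ep)\,\od\nu_t\le c(t)h^{-1/2}\text{ for all }t\in[0,T]\Big\}.
\]
From $\psi(y)\le y^2$ we get $\ep(h)\le h^{1/4}$.

\begin{theo}\label{thm:main}
There is a constant $C$, depending only on $m$, $p$ and an upper bound for $\bar c$, such that for every partition $\Pi$ and all measurable integrands with $|f_l|\le1$, $l=0,\dots,p+2$,
\[
\cW(\cX^\Pi,\cX)\le C\big(\sqrt h\,\ell(h)+\ep(h)\big).
\]
In particular, $\cW(\cX^\Pi,\cX)\le Ch^{1/4}$.
\end{theo}

The proof is given in Section \ref{sec:proof}.

\begin{rema}
The bound $|f_l|\le1$ is a normalization. As the uniform distance dominates the Skorokhod distance, Theorem \ref{thm:main} contains \cite[Theorem 2.7]{BN24}. It also bounds $|\bE F(\cX^\Pi)-\bE F(\cX)|$ for every Borel functional $F$ which is Lipschitz for the uniform norm, such as a running maximum. The coupling does not keep the Brownian motion fixed, so there is no conflict with the counterexample in \cite{JOZ25}.
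\end{rema}

\subsection{Optimality}
In this subsection $T=R=m=1$, $\nu_t=\nu$, and $\Pi$ is equidistant, so that $h=1/n$. Integrands which are not mentioned are zero.

\begin{prop}\label{prop:lower}
\begin{enumerate}
\item Let $f_1(s,u)=f(u)$, where $f$ is bounded and $f^2$ is not a.e.\ constant. There is $c_0>0$ such that, for large $n$, every coupling satisfies $\bE\|\cX^\Pi-\cX\|_\infty\ge c_0n^{-1/2}\log n$.
\item Let $f_{p+1}(s,z,u)=\operatorname{sign}(u^{(1)}-1/2)$. If $\nu(y\le|z|\le1)\ge\sqrt n$ for some $y>0$, then every coupling satisfies $\bP(\|\cX^\Pi-\cX\|_\infty\ge y/2)\ge1/10$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:lower}. Let $\cE_n(\nu)$ be the supremum of $\cW(\cX^\Pi,\cX)$ over all integrands bounded by one.

\begin{coro}\label{cor:sharp}
As $n\to\infty$:
\begin{enumerate}
\item If $\nu(|z|>y)=O(1/y)$ for $y\downarrow0$, then $\cE_n(\nu)\asymp n^{-1/2}\log n$.
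\item If $\nu(|z|>y)\asymp y^{-\alpha}$ for $y\downarrow0$, with $1<\alpha<2$, then $\cE_n(\nu)\asymp n^{-1/(2\alpha)}$.
\item The supremum of $\cE_n(\nu)$ over all $\nu$ with $\int(|z|^2\wedge1)\od\nu\le1$ is of exact order $n^{-1/4}$.
\end{enumerate}
In {\rm(1)} and {\rm(2)}, the order is attained by integrands which do not depend on $n$.
\end{coro}

\begin{proof}
For $y\le1$ we have $\int\psi(\varrho/y)\od\nu=\int_0^{1/y}\psi'(v)\nu(\varrho>yv)\od v$. This is at most $Cy^{-1}(1+\log(1/y))$ in case (1), and at most $Cy^{-\alpha}$ in case (2). Hence $\ep(h)\le C\sqrt h\,\ell$ and $\ep(h)\le Ch^{1/(2\alpha)}$, respectively, and Theorem \ref{thm:main} gives all upper bounds. The lower bounds follow from Proposition \ref{prop:lower}. In case (2), take for $y$ a small multiple of $n^{-1/(2\alpha)}$. In case (3), take $\nu=\sqrt n\,\delta_z$ with $|z|=y=n^{-1/4}$.
\end{proof}

\subsection{Convergence of the grid-sampling SDE}
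Let $R=\frr$. Inserting a randomized feedback policy $\bfh(t,x,u)$ into the coefficients of a controlled jump-diffusion yields measurable functions $b_\bfh(t,x,u)$, $a_\bfh(t,x,u)$ and $\gamma_\bfh(t,x,u,z)$. The grid-sampling SDE is
\begin{align*}
\od X^\Pi_t={}&b_\bfh(t,X^\Pi_{t-},\xi_t)\od t+a_\bfh(t,X^\Pi_{t-},\xi_t)\od B_t+\int_{|z|\le\frr}\gamma_\bfh(t,X^\Pi_{t-},\xi_t,z)\tilde N(\od t,\od z)\\
&+\int_{|z|>\frr}\gamma_\bfh(t,X^\Pi_{t-},\xi_t,z)N(\od t,\od z),\qquad X_0^\Pi=x_0.
\end{align*}
The grid-sampling limit SDE, with solution $X$, has $u$ in place of $\xi_t$ and is driven by $(M_D,M_B,M_J)$. Under the Lipschitz condition below, Picard iteration gives unique square integrable strong solutions of both equations, compare \cite{BN24b}.

\begin{theo}\label{thm:sde}
Suppose that $b_\bfh$, $a_\bfh$ and $\gamma_\bfh/\varrho$ are Lipschitz in $x$ and bounded at $x=0$, uniformly in the other variables. Let $\alpha\in[3/2,2]$ and $\kappa<\infty$ satisfy
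\begin{equation}\label{eq:alpha}
\int\psi(\varrho/y)\,\od\nu_t\le\kappa\, c(t)y^{-\alpha},\qquad y>0,\ t\in[0,T].
\end{equation}
Then, with $C$ independent of $\Pi$,
\[
\cW\big((X^\Pi,\cX^\Pi),(X,\cX)\big)\le C\big(h^{1/4}\ell(h)^{1/2}+h^{1/(4\alpha-2)}\big).
\]
The same bound holds jointly for finitely many policies.
\end{theo}

Condition \eqref{eq:alpha} always holds with $\alpha=2$ and $\kappa=1$, which gives the rate $h^{1/6}$. For $\alpha<2$ it holds if $\nu_t=\nu$ and $\nu(|z|>y)=O(y^{-\alpha})$. Thus, for Lipschitz coefficients, the joint convergence described in \cite[Remark 2.10(2)]{BN24} extends to systems with jumps. The proof is in Appendix \ref{app:sde}.

\subsection{Outlook}
Our lower bounds concern the uniform norm, and the rate in a Skorokhod metric may be better. For L\'evy measures not covered by Corollary \ref{cor:sharp}, we do not claim that Theorem \ref{thm:main} gives the exact order. Nor do we claim that the exponents in Theorem \ref{thm:sde} are optimal.

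\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Preliminaries}
We first normalize. Compensate the jumps with $|z|>R$, and add $\int_{|z|>R}f_{p+2}\,\od\nu_s$ to $f_0$. The new drift is bounded by $c(s)$. Next apply the time change $t\mapsto\bar c^{-1}\int_0^tc(s)\od s$, which leaves $\cW$ unchanged. Finally, divide both processes and $\varrho$ by $K_0:=p(1+\bar c)$, and note that $\psi(y/K_0)\le\psi(y)/K_0$. For any $\ep>\ep(h)$ we arrive, in law, at the following situation. We have $T=1$ and $h_i:=t_i-t_{i-1}\le h\le1$,
\begin{align*}
\cX^\Pi_t&=\int_0^tb(s,\xi_s)\od s+\int_0^ta(s,\xi_s)\od B_s+\int_0^t\!\int\gamma(s,z,\xi_s)\tilde N(\od s,\od z),\\
\cX_t&=\int_0^t\!\int b\,\od M_D+\int_0^t\!\int a\,\od M_B+\int_0^t\!\int\gamma\,\od\tilde M_J,
\end{align*}
and, for a measurable function $\varrho>0$ and all $s,z,u$,
\begin{equation}\label{eq:normal}
|b|\le1,\quad |a|\le1,\quad|\gamma(s,z,u)|\le\varrho(z),\quad\int\varrho^2\od\nu_s\le1,\quad\int\psi(\varrho/\ep)\od\nu_s\le h^{-1/2}.
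\end{equation}
It therefore suffices to prove the next statement. In this section and in Appendix \ref{app:comparison}, constants depend on $m$ only.

\begin{prop}\label{prop:normal}
Under \eqref{eq:normal}, $\cW(\cX^\Pi,\cX)\le C(\sqrt h\,\ell+\ep)$.
\end{prop}

We use two comparison estimates, which are proved in Appendix \ref{app:comparison}. In the first one it matters that the distance is taken for fixed samples.

\begin{prop}\label{prop:gauss}
Let $A_s(u)$, $(s,u)\in[0,1]\times[0,1]^d$, be a measurable family of positive semidefinite $m\times m$ matrices with trace at most one, and let $\bar A_s:=\int A_s(u)\od u$. If $\max_ih_i\le h$, then
\[
\bE\big[\cW(\Gamma[A_\cdot(\xi_\cdot)],\Gamma[\bar A])^2\big]\le Ch\ell^2.
\]
\end{prop}

\begin{prop}\label{prop:jump}
Let $L$ be the compensated sum of the jumps $y\in\bR^m$ of a Poisson random measure with intensity $\mu_s(\od y)\od s$, $s\in[0,1]$, concentrated on $\{|y|\le\tau\}$. Put $\bar A_s:=\int yy^\tran\mu_s(\od y)$ and suppose that $v:=\int_0^1\tr\bar A_s\od s<\infty$. Then
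\[
\cW(L,\Gamma[\bar A])\le C\tau\log^3(\e^5+v/\tau^2).
\]
\end{prop}

The following lemma produces couplings from velocity fields.

\begin{lemm}\label{lem:transport}
Let $Y_\theta$, $\theta\in[0,1]$, and $V\in L^2$ be random vectors in $\bR^k$ such that the law of $(Y_\theta,V)$ is weakly continuous in $\theta$ and
\begin{equation}\label{eq:velocity}
\partial_\theta\bE F(Y_\theta)=\bE[\nabla F(Y_\theta)\cdot V],\qquad F\in C_c^\infty(\bR^k).
\end{equation}
Then, for any norm on $\bR^k$, there is a coupling of $Y_0$ and $Y_1$ with $\bE\|Y_1-Y_0\|^2\le\bE\|V\|^2$. Condition \eqref{eq:velocity} holds if each $(Y_\theta,V)$ is centered Gaussian and $\partial_\theta\Cov(Y_\theta)=\bE[VY_\theta^\tran+Y_\theta V^\tran]$.
\end{lemm}

\begin{proof}
The laws of $Y_\theta$ solve the continuity equation with the square integrable field $v_\theta(y)=\bE[V|Y_\theta=y]$. By the superposition principle \cite[Theorem 8.2.1]{AGS08}, they are the marginals of a random absolutely continuous curve with $\dot y_\theta=v_\theta(y_\theta)$. Jensen's inequality gives $\bE\|y_1-y_0\|^2\le\int_0^1\bE\|v_\theta(Y_\theta)\|^2\od\theta\le\bE\|V\|^2$. In the Gaussian case, both sides of \eqref{eq:velocity} equal $\frac12\bE\tr[\partial_\theta\Cov(Y_\theta)\nabla^2F(Y_\theta)]$, by Gaussian integration by parts.
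\end{proof}

We record two elementary bounds. Let $\osc_iP:=\sup_{t\in I_i}|P_t-P_{t_{i-1}}|$. If $P_0=0$ and the increments of $P$ over the $I_i$ are independent and centered, Doob's inequality gives
\begin{equation}\label{eq:doob}
\bE\|P\|_\infty^2\le10\sum_i\bE[(\osc_iP)^2].
\end{equation}
Moreover, the last condition in \eqref{eq:normal} reads $\int(\varrho^2\wedge\ep\varrho)\od\nu_s\le\ep^2h^{-1/2}$. Hence, for $0<y\le\ep$,
\begin{equation}\label{eq:tails}
\int_{\varrho\le\ep}\varrho^2\od\nu_s\le\frac{\ep^2}{\sqrt h},\qquad
\int_{\varrho\ge y}\varrho\,\od\nu_s\le\frac{\ep^2}{y\sqrt h},\qquad
\nu_s(\varrho\ge y)\le\frac{\ep^2}{y^2\sqrt h}.
\end{equation}
We will often use $\sum_ih_i^2\le h$.

\smallskip
\noindent\textbf{\textit{Reserved points and leaders.}}
Write $x=(s,z)$, $\varrho(x):=\varrho(z)$, $\nu(\od x):=\nu_s(\od z)\od s$, $E_i:=I_i\times\bR^q_0$ and $E:=\bigcup_iE_i$. Independently of everything else, declare each point $x$ of $N$ \emph{reserved} with probability
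\[
\pi(x):=\1_{\{\varrho(x)\le\ep\}}\Big(1\wedge\sqrt h\,\big(\ep/\varrho(x)\big)^{50}\Big),
\]
and \emph{free} otherwise. The reserved points and the free points form independent Poisson processes with intensities $\pi\nu$ and $\nu^f:=(1-\pi)\nu$. Since $\nu^f$ is concentrated on $\{\varrho>\ep h^{1/100}\}$, \eqref{eq:tails} gives
\begin{equation}\label{eq:free}
\nu^f(E_i)\le h^{48/100},\qquad\int_{E_i}\varrho\,\od\nu^f\le\ep h_ih^{-51/100}.
\end{equation}
Write $x\prec x'$ if $(\varrho(x),s)$ precedes $(\varrho(x'),s')$ lexicographically. Let $O$ be the set of indices $i$ for which $E_i$ contains a free point. For $i\in O$, the \emph{leader} $x_i=(s_i,z_i)$ is the largest free point of $E_i$ in this order. Let $\cL$ be the $\sigma$-field generated by $O$ and the leaders. It is independent of $\xi$. Put
\[
E^*:=\bigcup_{i\in O}\{x\in E_i:x\prec x_i\},\qquad\nu^*:=\pi\nu+\1_{E^*}\nu^f=:\nu_s^*(\od z)\od s\le\nu.
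\]
By Mecke's formula and the independence of a Poisson process on disjoint sets, the points of $N$ other than the leaders form, given $\cL$, a Poisson random measure $N^*$ with intensity $\nu^*$.

Let a bar denote the average over $u$, and let $\gamma^0:=\gamma-\bar\gamma$, so that $|\gamma^0|\le2\varrho$. We have $\tilde N=\sum_{i\in O}\delta_{x_i}+(N^*-\nu^*)-\1_{E\setminus E^*}\nu^f$. Therefore $\cX^\Pi=S+Z^\xi-D^\xi+U$, where
\begin{align*}
S_t&:=\int_0^t\bar b(s)\od s+\sum_{i\in O,\,s_i\le t}\gamma(x_i,\xi_i)-\int_{E\setminus E^*}\1_{\{s\le t\}}\bar\gamma(x)\,\nu^f(\od x),\\
Z^\xi_t&:=\int_0^ta(s,\xi_s)\od B_s+\int\1_{\{s\le t\}}\gamma(x,\xi_s)(N^*-\nu^*)(\od x),\\
D^\xi_t&:=\int\1_{\{s\le t,\,\varrho\le\ep\}}\gamma^0(x,\xi_s)\,\nu^f(\od x),\\
U_t&:=\int_0^t(b(s,\xi_s)-\bar b(s))\od s+\int\1_{\{s\le t\}}\big(\1_{E^*\cap\{\varrho\le\ep\}}-\1_{\{\varrho>\ep\}\setminus E^*}\big)\gamma^0(x,\xi_s)\,\nu^f(\od x).
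\end{align*}

The measure $M_J$ is obtained by attaching independent uniform marks to the points of $N$. Different leaders lie in different intervals, so we may use $\xi_i$ as the mark of $x_i$ and fresh marks for all other points. We take $M_B$ independent of all this. Then $\cX=S+Z$ with the same $S$. Here $Z$ is the sum of $\int a\,\od M_B$ and the compensated integral of $\gamma$ against a random measure which, given $\cG:=\cL\vee\sigma(\xi)$, is Poisson with intensity $\nu^*\otimes\od u$.

Define the $\cL$-measurable matrices
\[
A_s(u):=(aa^\tran)(s,u)+\int_{\varrho\le\ep}(\gamma\gamma^\tran)(s,z,u)\,\nu^*_s(\od z),
\]
whose trace is at most $2$, and let $G$ have conditional law $\Gamma[\bar A]$ given $\cG$. Proposition \ref{prop:normal} follows from the two assertions
\begin{equation}\label{eq:first}
\cW(\cX^\Pi,S+G-D^\xi)+\cW(\cX,S+G)\le C(\sqrt h\,\ell+\ep)
\end{equation}
and
\begin{equation}\label{eq:second}
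\cW(S+G-D^\xi,S+G)\le C\ep.
\end{equation}

\subsection{Proof of assertion (\ref{eq:first})}

\textbf{\textit{Step 1.}} Given $\cL$, the increments of $U$ over the $I_i$ are independent and centered. By \eqref{eq:tails} and \eqref{eq:free},
\[
\osc_iU\le2h_i\big(1+\ep h^{-1/2}+\1_{\{i\in O\}}\ep h^{-51/100}\big),\qquad\bP(i\in O)\le h^{48/100}.
\]
Thus \eqref{eq:doob} yields $\bE\|U\|_\infty^2\le C(h+\ep^2)$.

\smallskip
\textbf{\textit{Step 2.}} We discard from $Z^\xi$ and $Z$ the compensated jumps with $\varrho>\ep$. For $x\in E_i$,
\begin{equation}\label{eq:follower}
\bP(x\in E^*)\le\nu\big(E_i\cap\{\varrho\ge\varrho(x)\}\big).
\end{equation}
Since $\pi=0$ on $\{\varrho>\ep\}$, this gives
\[
\bE\int_{\varrho>\ep}\varrho^2\od\nu^*\le\sum_i\int_{E_i}\!\int_{E_i}\1_{\{\varrho(x')\ge\varrho(x)>\ep\}}\varrho(x)\varrho(x')\,\nu(\od x')\nu(\od x)\le\sum_i\frac{h_i^2\ep^2}h\le\ep^2.
\]
By Doob's inequality, the uniform norm of each discarded process is at most $2\ep$ in $L^2$.

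\smallskip
\textbf{\textit{Step 3.}} For $j\ge0$ let $\tau_j:=2^{-j}\ep$ and $F_j:=\{\tau_{j+1}<\varrho\le\tau_j\}$. By \eqref{eq:tails}, $\nu_s(\varrho>\tau_{j+1})\le4^{j+1}h^{-1/2}$. The definition of $\pi$ and \eqref{eq:follower} then imply
\[
\bE[\nu^*(F_j)]\le 2^{50(j+1)}4^{j+1}+\sum_i\big(h_i4^{j+1}h^{-1/2}\big)^2\le2^{53(j+1)}.
\]
This bound does not depend on $h$, which is why no logarithm multiplies $\ep$.

Given $\cG$, the contributions of the sets $F_j$ to $Z^\xi$ are independent of each other and of the Brownian part. The $j$-th one has jumps bounded by $\tau_j$ and total variance at most $\tau_j^2\nu^*(F_j)$. The same is true for $Z$. We replace each contribution by a Gaussian process, using Proposition \ref{prop:jump}. All series converge uniformly in $L^2$ by Doob's inequality. The resulting conditional laws are $\Gamma[A_\cdot(\xi_\cdot)]$ for $Z^\xi$ and $\Gamma[\bar A]$ for $Z$. In each case the conditional cost is at most
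\[
\Lambda:=C\sum_{j\ge0}\tau_j\log^3\big(\e^5+\nu^*(F_j)\big).
\]
The function $y\mapsto\log^6(\e^5+y)$ is concave on $[0,\infty)$. By the inequalities of Minkowski and Jensen,
\[
\|\Lambda\|_2\le C\ep\sum_{j\ge0}2^{-j}(j+1)^3\le C\ep.
\]

\smallskip
\textbf{\textit{Step 4.}} Since $\xi$ is independent of $\cL$, Proposition \ref{prop:gauss} applies to $A/2$ conditionally on $\cL$. It gives $\bE[\cW(\Gamma[A_\cdot(\xi_\cdot)],\Gamma[\bar A])^2]\le Ch\ell^2$. The processes $S$ and $D^\xi$ are $\cG$-measurable. Hence Steps 1--3 and \eqref{eq:conditioning} prove \eqref{eq:first}. \qed

\subsection{Proof of assertion (\ref{eq:second})}

The process $D^\xi$ may be much larger than $\ep$, so it cannot be discarded. We show that it changes the law of $S+G$ only slightly.

\smallskip
\textbf{\textit{Step 1.}} Let $\xi'$ be a copy of $\xi$, independent of everything else. Put $\eta_i:=\xi_i'$ for $i\in O$ and $\eta_i:=\xi_i$ otherwise. Then $D^\xi-D^\eta$ moves only on the intervals with $i\in O$, and \eqref{eq:doob} and \eqref{eq:free} give
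\[
\bE\|D^\xi-D^\eta\|_\infty^2\le C\sum_ih^{48/100}\big(\ep h_ih^{-51/100}\big)^2\le C\ep^2.
\]
The $\eta_i$ are independent and uniform. The vector $\eta$ is independent of $\cL$ together with $(\xi_i)_{i\in O}$, and these determine $S$.

Since $\nu^*\ge\pi\nu$, we may write $G=G^1+G^2$ as follows. The process $G^1$ is independent of all other variables, and has law $\Gamma[A^1]$ for the deterministic matrices
\[
A^1_s:=\iint\pi\,\gamma\gamma^\tran\,\nu_s(\od z)\od u.
\]
The conditional law of $G^2$ given $(\cL,\xi,\xi')$ is $\Gamma[\bar A-A^1]$, which depends on $\cL$ only. Thus $G^1$, $D^\eta$ and $S+G^2$ are independent, and it remains to prove
\begin{equation}\label{eq:absorb}
\cW(G^1-D^\eta,G^1)\le C\ep.
\end{equation}
By \eqref{eq:tails}, $\tr A^1_s\le\ep^2h^{-1/2}$, so that $\sum_i\bE[(\osc_iG^1)^4]\le C\sum_ih_i^2\ep^4/h\le C\ep^4$. Also $\osc_iD^\eta\le2\ep$. It is therefore enough to couple the values at the grid points.

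\smallskip
\textbf{\textit{Step 2.}} Let $g_i$ and $d_i$ be the increments of $G^1$ and $D^\eta$ over $I_i$. The $d_i$ are independent and centered, with $|d_i|\le2\ep h^{-1/100}\cdot h_ih^{-1/2}$. By the crude invariance principle of Lemma \ref{lem:crude}, we may replace them, at cost $C\ep$, by independent centered Gaussian vectors $\hat d_i$ with the same covariances.

\smallskip
\textbf{\textit{Step 3.}} Fix $i$ and put $E_i':=E_i\cap\{\ep h^{1/100}<\varrho\le\ep\}$. Let $W$ be a scalar Gaussian white noise on $E_i\times[0,1]^d$ with intensity $\nu\otimes\od u$, independent of $\hat d_i$. We realize $g_i=\int\sqrt\pi\,\gamma\,\od W$ and define
\[
V:=\int_{E_i'\times[0,1]^d}\frac{1-\pi(x)}{\sqrt{\pi(x)}}\bigg(\int_{E_i'}\1_{\{x\prec x'\}}\gamma^0(x',u)\,\nu^f(\od x')\bigg)W(\od x,\od u).
\]
On $E_i'$ we have $1/\pi\le h^{-1/2}(\varrho/\ep)^4$. By \eqref{eq:tails}, the inner integral is bounded by $2h_i\ep^2/(\varrho(x)\sqrt h)$. Consequently,
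\[
\bE|V|^2\le4h_i^2h^{-3/2}\int_{E_i'}\varrho^2\od\nu\le4h_i^3h^{-2}\ep^2\le4h_i\ep^2.
\]
Since $\gamma^0(x',\cdot)$ has mean zero,
\[
\bE[Vg_i^\tran]=\int_{[0,1]^d}\int_{E_i'}\int_{E_i'}\1_{\{x\prec x'\}}\gamma^0(x',u)\gamma^0(x,u)^\tran\,\nu^f(\od x')\nu^f(\od x)\od u.
\]
For $\nu\otimes\nu$-almost every pair, exactly one of $x\prec x'$ and $x'\prec x$ holds. Adding the transpose therefore gives $\bE[Vg_i^\tran+g_iV^\tran]=\Cov(\hat d_i)$.

Lemma \ref{lem:transport}, applied to $Y_\theta:=g_i-\sqrt\theta\,\hat d_i$, now couples $g_i-\hat d_i$ with $g_i$ at a mean square distance of at most $4h_i\ep^2$. We use these couplings independently for $i=1,\dots,n$. The differences are independent and centered, so Doob's inequality bounds their maximal partial sum by $4\ep$ in $L^2$. This proves \eqref{eq:absorb}, and completes the proofs of Proposition \ref{prop:normal} and Theorem \ref{thm:main}. \qed

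\appendix

\section{Background and proofs of the comparison estimates}\label{app:comparison}

\subsection{Background}
We use the following known results, with $r\ge2$ and universal constants.
\begin{itemize}
\item \emph{Bernstein's inequality.} A real martingale $M$ with $M_0=0$, independent increments, jumps bounded by $b$ and total variance at most $v$, in discrete or continuous time, satisfies $\|\sup_t|M_t|\|_r\le C(\sqrt{rv}+rb)$.
\item \emph{Talagrand's inequality} (the integrated form of \cite[Theorem 4]{Ma00}). Independent centered vectors $H_i$ in a separable Hilbert space with $\|H_i\|\le b$ satisfy
\[
\Big\|\,\big\|\textstyle\sum_iH_i\big\|\,\Big\|_r\le C\Big(\big(\sum_i\bE\|H_i\|^2\big)^{1/2}+\big(r\sup_{\|w\|=1}\sum_i\bE\langle H_i,w\rangle^2\big)^{1/2}+rb\Big).
\]
\item \emph{Hypercontractivity} \cite[Chapter 5]{Ja97}. On the $n$-th Wiener chaos, $\|\cdot\|_r\le(r-1)^{n/2}\|\cdot\|_2$.
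\item \emph{Von Neumann's inequality} \cite{vN51}. If $Q$ is a bounded Hilbert space operator with $\operatorname{Re}\langle Qv,v\rangle\ge0$ for all $v$, and $\phi$ is rational and bounded on $\{\operatorname{Re}z\ge0\}$, then $\|\phi(Q)\|\le\sup_{\operatorname{Re}z\ge0}|\phi(z)|$.
\item \emph{Yurinskii's coupling} \cite[Section 10.4]{Po02}. Let $\Sigma$ be a sum of independent centered vectors $\zeta_i\in\bR^k$, let $\delta>0$, and put $\beta:=k\delta^{-3}\sum_i\bE|\zeta_i|^3$. Then $\Sigma$ can be coupled with a centered Gaussian vector $\hat\Sigma$ with the same covariance so that $\bP(|\Sigma-\hat\Sigma|>3\delta)\le C\beta(1+|\log\beta|/k)$.
\end{itemize}

\subsection{A decomposition into scales}\label{app:scales}
Let $\bar A_s$, $s\in[0,1]$, be positive semidefinite with trace at most one, and put $\sigma_s:=\bar A_s^{1/2}$. Suppose that $h\ell\le1/2$, and let $K\ge1$ be the largest integer with $2^K\le1/(h\ell)$. Then $K\le C\ell$ and $2^{-K}\le2h\ell$.

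Put $\lambda_0:=0$ and $\lambda_j:=2^j$ for $1\le j\le K$. For $s\le t$, let $\Phi_j(t,s)$ solve
\[
\partial_t\Phi_j(t,s)=-\lambda_j\bar A_t\Phi_j(t,s),\qquad\Phi_j(s,s)=I.
\]
These matrices are contractions, and $\partial_s\Phi_j(t,s)=\lambda_j\Phi_j(t,s)\bar A_s$. Define
\[
g_j(t,s):=\1_{\{s\le t\}}(I-\Phi_j(t,s)),\qquad k_j(t,s):=\1_{\{s\le t\}}\lambda_j\sigma_t\Phi_j(t,s).
\]
Then $g_0=k_0=0$ and
\begin{equation}\label{eq:CM}
g_j(t,s)=\int_0^t\sigma_rk_j(r,s)\od r.
\end{equation}
Let $H:=L^2([0,1];\bR^m)$. For $w\in H$ put $\zeta_j(s):=\int_0^1k_j(r,s)^\tran w_r\od r$. The letter $e$ denotes a unit vector of $\bR^m$.

\begin{lemm}\label{lem:scales}
\begin{enumerate}
\item $\int_0^t|\sigma_s\Phi_j(t,s)^\tran e|^2\od s\le2^{-j}$ for $0\le j\le K$.
\item For all $s_j\in[0,1]$ and $y_j\in\bR^m$,
\[
\Big\|\sum_{j=1}^Kk_j(\cdot,s_j)y_j\Big\|_H^2\le C\sum_{j=1}^K2^j|y_j|^2,\qquad\sum_{j=1}^K2^{-j}\|\zeta_j\|_\infty^2\le C\|w\|_H^2.
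\]
\item $\|\sigma\zeta_j\|_H\le\|w\|_H$ and $\sum_{j=1}^K\|\sigma(\zeta_j-\zeta_{j-1})\|_H^2\le C\|w\|_H^2$.
\end{enumerate}
\end{lemm}

\begin{proof}
(1) The case $j=0$ is clear. For $j\ge1$, integrate $\partial_s|\Phi_j(t,s)^\tran e|^2=2\lambda_j|\sigma_s\Phi_j(t,s)^\tran e|^2$.

(2) Put $y_j(r):=\Phi_j(r,s_j)y_j$. For $r>s_j\vee s_l$, the derivative of $y_j(r)\cdot y_l(r)$ is $-(\lambda_j+\lambda_l)y_j(r)^\tran\bar A_ry_l(r)$. Hence
\[
|\langle k_j(\cdot,s_j)y_j,k_l(\cdot,s_l)y_l\rangle|\le\frac{2\lambda_j\lambda_l}{\lambda_j+\lambda_l}|y_j||y_l|\le2\cdot2^{-|j-l|/2}\,2^{j/2}|y_j|\,2^{l/2}|y_l|.
\]
Summation gives the first bound. For the second, choose $y_j=2^{-j}\zeta_j(s_j)$, take the scalar product of $\sum_jk_j(\cdot,s_j)y_j$ with $w$, and optimize over the $s_j$.

(3) This is a quadratic estimate of the type studied by McIntosh \cite{Mc86}. Define
\[
(Qv)_r:=\sigma_r\int_0^r\sigma_sv_s\od s,\qquad(R_jv)_r:=\int_0^rk_j(r,s)\sigma_sv_s\od s.
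\]
Then $\sigma\zeta_j=R_j^*w$ and $\langle Qv,v\rangle=\frac12|\int_0^1\sigma_sv_s\od s|^2\ge0$. The equation for $\Phi_j$ gives $R_j=\lambda_jQ(I-R_j)$. Thus $R_j=\phi_j(Q)$ with $\phi_j(z):=\lambda_jz/(1+\lambda_jz)$. On the right half-plane, $|\phi_j|\le1$, and $|\phi_j-\phi_{j-1}|\le\min\{2^j|z|,(2^j|z|)^{-1}\}$ for $j\ge2$. By von Neumann's inequality, $\|R_j\|\le1$ and $\|\sum_j\pm(R_j-R_{j-1})\|\le C$ for every choice of signs. Pass to the adjoints and average over the signs.
\end{proof}

Let $\bT$ be the equidistant grid in $[0,1]$ with $\lceil1/h\rceil$ steps. As $(\#\bT)^{1/\ell}\le C$, any random vectors $V_t$ satisfy
\begin{equation}\label{eq:max}
\big\|\max_{t\in\bT}|V_t|\big\|_2\le C\max_{t\in\bT}\sup_e\|e\cdot V_t\|_\ell.
\end{equation}
Consider a martingale $M$ with independent increments, variance density at most $2$ and jumps bounded by $\sqrt h$. By Bernstein's inequality and the same union bound, its largest oscillation between neighbouring points of $\bT$ is at most $C\sqrt h\,\ell$ in $L^2$. At this cost, such processes need only be compared on $\bT$.

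We also use the smoothed process $\hat M_t:=\int_0^tg_K(t,s)\od M_s$, for which $M_t-\hat M_t=\int_0^t\Phi_K(t,s)\od M_s$. If $M$ as above has covariance density $\bar A$, then $e\cdot(M_t-\hat M_t)$ has variance at most $2h\ell$ by Lemma \ref{lem:scales}(1). Bernstein's inequality and \eqref{eq:max} give
\begin{equation}\label{eq:filter}
\big\|\max_{t\in\bT}|M_t-\hat M_t|\big\|_2\le C\sqrt h\,\ell.
\end{equation}
In the next two proofs, $W$ is an $m$-dimensional Brownian motion, $G:=\int_0^\cdot\sigma_s\od W_s$, and $G'$ is an independent copy of $G$.

\subsection{Proof of Proposition \ref{prop:gauss}}
The distance is at most $4$ by Doob's inequality, so we may assume $h\ell\le1/2$.

\smallskip
\textbf{\textit{Step 1.}} For fixed $\xi$, let $G^\xi$ and $\tilde G^\xi$ have law $\Gamma[A_\cdot(\xi_\cdot)]$, independently of each other and of $(W,G')$. By scaling and subadditivity,
\[
\sqrt2\,\cW(G^\xi,G)=\cW(\tilde G^\xi+G^\xi,G+G')\le\cW(G^\xi,G)+\cW(G+G^\xi,G+G').
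\]
It suffices to estimate the last term.

The bound \eqref{eq:filter} also holds for $G^\xi$, if the expectation includes $\xi$. Indeed, the variance of $e\cdot(G^\xi_t-\hat G^\xi_t)$ given $\xi$ is a sum of independent variables with values in $[0,h]$, and its mean is at most $2h\ell$. By Bernstein's inequality its $L^\ell$-norm is at most $Ch\ell$. Hence $\|e\cdot(G^\xi_t-\hat G^\xi_t)\|_\ell\le C\sqrt h\,\ell$. We are left with comparing the endpoints of
\[
Y_\theta:=\big(G_t+\sqrt{1-\theta}\,\hat G'_t+\sqrt\theta\,\hat G^\xi_t\big)_{t\in\bT}.
\]

\smallskip
\textbf{\textit{Step 2.}} Keep $\xi$ fixed. Put $\Delta_s:=A_s(\xi_s)-\bar A_s$, $\Psi_j:=2g_K-g_j-g_{j-1}$, and
\[
V_t:=\frac12\sum_{j=1}^K\int_0^1\bigg(\int_0^1\Psi_j(t,s)\Delta_s(k_j-k_{j-1})(r,s)^\tran\od s\bigg)\od W_r.
\]
By \eqref{eq:CM},
\[
\bE[V_tY_{\theta,t'}^\tran]=\frac12\sum_{j=1}^K\int_0^1\Psi_j(t,s)\Delta_s(g_j-g_{j-1})(t',s)^\tran\od s.
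\]
Here $\Psi_j$ is the sum, and $g_j-g_{j-1}$ the difference, of $g_K-g_{j-1}$ and $g_K-g_j$. The symmetrized sum therefore telescopes:
\[
\bE[V_tY_{\theta,t'}^\tran+Y_{\theta,t}V_{t'}^\tran]=\int_0^1g_K(t,s)\Delta_sg_K(t',s)^\tran\od s=\partial_\theta\bE[Y_{\theta,t}Y_{\theta,t'}^\tran].
\]
By Lemma \ref{lem:transport} and \eqref{eq:max}, it remains to show that $\|e\cdot V_t\|_\ell\le C\sqrt h\,\ell$, where the expectation again includes $\xi$.

\smallskip
\textbf{\textit{Step 3.}} Fix $t$ and $e$, and put $e_j(s):=\Psi_j(t,s)^\tran e$. Then $|e_j|\le4$, and $\|\sigma e_j\|_H^2\le C2^{-j}$ by Lemma \ref{lem:scales}(1). Define the elements of $H$
\[
\chi(s,u):=\sum_{j=1}^K(k_j-k_{j-1})(\cdot,s)A_s(u)e_j(s),\qquad H_i:=\int_{I_i}\big(\chi(s,\xi_i)-\bar\chi(s)\big)\od s.
\]
Given $\xi$, the variable $e\cdot V_t$ is centered Gaussian with standard deviation $\frac12\|\sum_iH_i\|_H$. Lemma \ref{lem:scales}(2) gives $\|\chi(s,u)\|_H^2\le C\sum_j2^je_j(s)^\tran A_s(u)e_j(s)$. Hence
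\[
\|H_i\|_H\le Ch2^{K/2}\le C\sqrt{h/\ell},\qquad\sum_i\bE\|H_i\|_H^2\le h\iint\|\chi\|_H^2\,\od u\,\od s\le ChK.
\]
For a unit vector $w\in H$ we have $\langle\chi,w\rangle=\sum_j\varphi_j$, where $\varphi_j(s,u):=(\zeta_j-\zeta_{j-1})(s)^\tran A_s(u)e_j(s)$. Clearly $\|\varphi_j\|_\infty\le4\|\zeta_j-\zeta_{j-1}\|_\infty=:2^{j/2}c_j$. By the Cauchy--Schwarz inequality,
\[
\iint|\varphi_j|\,\od u\,\od s\le\|\sigma(\zeta_j-\zeta_{j-1})\|_H\|\sigma e_j\|_H=:2^{-j/2}c_j'.
\]
Parts (2) and (3) of Lemma \ref{lem:scales} show that $\sum_j(c_j^2+(c_j')^2)\le C$. Therefore
\[
\sum_i\bE\langle H_i,w\rangle^2\le h\iint\Big(\sum_j\varphi_j\Big)^2\od u\,\od s\le2h\sum_{l\le j}2^{-(j-l)/2}c_lc_j'\le Ch.
\]
Talagrand's inequality with $r=\ell$ bounds the $L^\ell$-norm of $\|\sum_iH_i\|_H$ by $C\sqrt{h\ell}$. The Gaussian moment contributes a further factor $C\sqrt\ell$. \qed

\subsection{Proof of Proposition \ref{prop:jump}}
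If $v\le\tau^2$, Doob's inequality suffices. Otherwise apply the time change $t\mapsto\frac12(t+v^{-1}\int_0^t\tr\bar A_s\od s)$ and divide by $\sqrt{2v}$. We may then assume that $\tr\bar A_s\le1$ and $h:=\tau^2\le1$, and must prove the bound $C\sqrt h\,\ell^3$. As before, we may assume $h\ell\le1/2$. Let $L^\theta$ be the process with intensity $\theta\mu_s(\od y)\od s$, independent of $(W,G')$. We first show
\begin{equation}\label{eq:half}
\cW(G+L^1,G+G')\le C\sqrt h\,\ell^2.
\end{equation}

\smallskip
\textbf{\textit{Step 1.}} By Subsection \ref{app:scales}, it suffices to compare the endpoints of
\[
Y_\theta:=\big(G_t+\sqrt{1-\theta}\,\hat G_t'+\hat L^\theta_t\big)_{t\in\bT}.
\]
Write $x=(s,y)$ and $\mu(\od x)=\mu_s(\od y)\od s$. For $F\in C_c^\infty$ put $\phi_x(\beta):=\bE F(Y_\theta+\beta g_K(\cdot,s)y)$. The L\'evy--Khintchine formula and Fourier inversion give
\[
\partial_\theta\bE F(Y_\theta)=\int\Big(\phi_x(1)-\phi_x(0)-\phi_x'(0)-\tfrac12\phi_x''(0)\Big)\mu(\od x).
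\]
For $k\in H$ let $W(k):=\int_0^1k_r\cdot\od W_r$ and $\cE(k):=\exp(W(k)-\frac12\|k\|_H^2)$. For $\vartheta\in[0,1]$ put $k_x^{j,\vartheta}:=((1-\vartheta)k_{j-1}+\vartheta k_j)(\cdot,s)y$. We pass from $0$ to $g_K$ along the segments from $g_{j-1}$ to $g_j$. By \eqref{eq:CM} and the Cameron--Martin theorem,
\[
\phi_x(\beta)-\phi_x(0)=\beta\sum_{j=1}^K\int_0^1\bE\big[\nabla F(Y_\theta)\cdot(g_j-g_{j-1})(\cdot,s)y\ \cE(\beta k_x^{j,\vartheta})\big]\od\vartheta.
\]
Subtracting the terms of order one and two in $\beta$, we obtain \eqref{eq:velocity} with $V:=\sum_j\int_0^1V^{j,\vartheta}\od\vartheta$, where
\[
V_t^{j,\vartheta}:=\int(g_j-g_{j-1})(t,s)y\,\big(\cE(k_x^{j,\vartheta})-1-W(k_x^{j,\vartheta})\big)\mu(\od x).
\]
The integrand has $L^2(\bP)$-norm at most $C2^K|y|^3$, which justifies the use of Fubini's theorem.

\smallskip
\textbf{\textit{Step 2.}} Fix $j,\vartheta,t,e$. Write $k_x:=k_x^{j,\vartheta}$ and $b_x:=e^\tran(g_j-g_{j-1})(t,s)y$. The three parts of Lemma \ref{lem:scales} yield, in turn,
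\[
\int b_x^2\,\mu(\od x)\le C2^{-j},\qquad\|k_x\|_H^2\le\omega^2:=C2^jh,\qquad\int\langle k_x,w\rangle^2\mu(\od x)\le\|w\|_H^2.
\]
Note that $\ell\omega^2\le C$. The variable $e\cdot V_t^{j,\vartheta}$ has components only in the chaoses of order $n\ge2$. The $n$-th component has second moment
\begin{align*}
\frac1{n!}\iint b_xb_{x'}\langle k_x,k_{x'}\rangle^n\mu(\od x')\mu(\od x)
&\le\frac{\omega^{2n-4}}{n!}\int b_x^2\int\langle k_x,k_{x'}\rangle^2\mu(\od x')\mu(\od x)\\
&\le\frac{Ch\,\omega^{2n-4}}{n!}.
\end{align*}
By hypercontractivity,
\[
\|e\cdot V_t^{j,\vartheta}\|_\ell\le C\sqrt h\,\ell\sum_{n\ge2}\frac{(\ell\omega^2)^{(n-2)/2}}{\sqrt{n!}}\le C\sqrt h\,\ell.
\]
Summing over $j\le K\le C\ell$ and using \eqref{eq:max} and Lemma \ref{lem:transport}, we obtain \eqref{eq:half}.

\smallskip
\textbf{\textit{Step 3.}} Let $\delta(\theta):=\cW(L^\theta,\sqrt\theta\,G)$. For $\theta\le1/2$, the process $L^{2\theta}$ is the sum of two independent copies of $L^\theta$. Replace the first by $\sqrt\theta\,G$, and then apply \eqref{eq:half} to the intensity $\theta\mu$. This gives $\delta(2\theta)\le\delta(\theta)+C\sqrt h\,\ell^2$. Doob's inequality gives $\delta(\theta)\le4\sqrt\theta$. After $\lceil\log_2(1/h)\rceil$ halvings we conclude that $\delta(1)\le C\sqrt h\,\ell^3$. \qed

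\section{Miscellaneous}\label{app:misc}

\subsection{A crude invariance principle}

\begin{lemm}\label{lem:crude}
Let $0<h_i\le h\le1$ with $\sum_ih_i=1$. Let $d_i\in\bR^m$ be independent and centered with $|d_i|\le h_ih^{-1/2}$. They can be coupled with independent centered Gaussian vectors $\hat d_i$ with the same covariances so that $\|\max_k|\sum_{i\le k}(d_i-\hat d_i)|\|_2\le Ch^{1/100}$, where $C$ depends only on $m$.
\end{lemm}

\begin{proof}
Group consecutive indices into $M\le Ch^{-1/25}$ blocks, on each of which the $h_i$ sum to at most $2h^{1/25}$. We have $|d_i|^2\le h_i$. For either sequence, the maximal partial sum within a block therefore has fourth moment at most $C(\sum_{\text{block}}h_i)^2$. Summing over the blocks, we see that the largest of these maxima has $L^4$-norm at most $Ch^{1/100}$.

Apply Yurinskii's coupling, with $\delta=h^{3/100}$, to the vector of all block sums in $\bR^{mM}$. Since $\sum_i\bE|d_i|^3\le\sqrt h$, we have $\beta\le Ch^{37/100}$. Outside an event of probability at most $Ch^{1/3}$, the partial sums at the ends of the blocks thus differ by at most $3\sqrt M\delta\le Ch^{1/100}$. Both maximal partial sums have bounded fourth moments, so the exceptional event contributes at most $Ch^{1/12}$ to the $L^2$-norm. Finally, draw the $\hat d_i$ from their conditional law given the block sums.
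\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
(1) Let $v:=\int f^2\od u>0$, so that $\cX$ is a Brownian motion with variance $v$. The increments of $\sqrt n\,\cX^\Pi$ over the grid are i.i.d., and their cumulant generating function satisfies
\[
\Lambda(y)=\log\int\e^{y^2f(u)^2/2}\od u>vy^2/2,\qquad y\ne0.
\]
The supremum $J:=\sup_y(y-\Lambda(y))$ is attained at some $y\ne0$, hence $0<J<1/(2v)$. Choose $\beta\in(2v,1/J)$, put $k:=\lfloor\beta\log n\rfloor$, and consider the $2$-Lipschitz functional
\[
F(x):=\max_{1\le j\le n/k}\big(x_{jk/n}-x_{(j-1)k/n}\big)^+.
\]
By Cram\'er's theorem, each of these increments of $\cX^\Pi$ is at least $k/\sqrt n$ with probability $n^{-\beta J+o(1)}$. They are independent and $\beta J<1$, so $\bP(F(\cX^\Pi)\ge k/\sqrt n)\to1$. The Gaussian maximal inequality gives
\[
\bE F(\cX)\le\sqrt{2vk\log(n+1)/n}=\big(\sqrt{2v/\beta}+o(1)\big)k/\sqrt n.
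\]
Since $2v<\beta$, the difference $\bE F(\cX^\Pi)-\bE F(\cX)$ is at least a positive multiple of $k/\sqrt n$ for large $n$.

(2) A given interval $I_i$ contains both a jump of $\cX$ of size at least $y$ and one of size at most $-y$ with probability at least $(1-\e^{-1/(2\sqrt n)})^2\ge1/(8n)$. By independence, some interval has this property with probability at least $1-\e^{-1/8}>1/10$. All jumps of $\cX^\Pi$ within one interval have the same sign. On this event, $\cX^\Pi-\cX$ therefore has a jump of modulus at least $y$, and so $\|\cX^\Pi-\cX\|_\infty\ge y/2$. \qed

\subsection{Proof of Theorem \ref{thm:sde}}\label{app:sde}
Stacking $\cX^\Pi$ and the equations for several policies gives an equation of the same type, so it suffices to estimate $\cW(X^\Pi,X)$. Compensate the large jumps and change time as in Section \ref{sec:proof}, and divide $\varrho$ by a constant. The coefficients remain uniformly Lipschitz, and we may assume
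\[
T=1,\qquad|\Pi|=h,\qquad\int\varrho^2\od\nu_s\le1,\qquad\int\psi(\varrho/y)\od\nu_s\le y^{-\alpha}\quad(y>0).
\]
Put $\delta:=\max\{\sqrt h\,\ell,h^{1/(2\alpha-1)}\}\ge h$. We must show that $\cW(X^\Pi,X)^2\le C\delta$. The second moments of $\|X^\Pi\|_\infty$ and $\|X\|_\infty$ are bounded uniformly in $\Pi$, so we may assume $\delta\le1$. Choose points $0=r_0<\dots<r_M=1$ of $\Pi$ with $\delta\le r_{k+1}-r_k\le3\delta$.

\smallskip
\textbf{\textit{Step 1.}} For a state $y$, let $P_k^\Pi(y)$ and $P_k(y)$ be the processes on $[r_k,r_{k+1}]$, started at zero, which integrate the coefficients frozen at $y$ against the grid-sampling measures and the limit measures. Let $\delta':=r_{k+1}-r_k$. Divide time by $\delta'$ and space by $C(1+|y|)\sqrt{\delta'}$. Then \eqref{eq:normal} holds with $\varrho/\sqrt{\delta'}$, $\delta'\nu_s$, $h/\delta'$ and $\sqrt{\delta'}$ in place of $\varrho$, $\nu_s$, $h$ and $\ep$. Indeed, $(\delta')^{2\alpha-1}\ge h$ implies
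\[
\delta'\int\psi(\varrho/\delta')\od\nu_s\le(\delta')^{1-\alpha}\le(h/\delta')^{-1/2}.
\]
Proposition \ref{prop:normal} gives
\begin{equation}\label{eq:block}
\cW(P_k^\Pi(y),P_k(y))\le C(1+|y|)(\sqrt h\,\ell+\delta')\le C(1+|y|)\delta.
\end{equation}

\smallskip
\textbf{\textit{Step 2.}} Let $[y]$ be obtained by rounding each coordinate of $y$ down to $\delta\mathbb Z$. Starting from $x_0$, define for $t\in[r_k,r_{k+1}]$
\[
Y^\Pi_t:=Y^\Pi_{r_k}+P^\Pi_k([Y^\Pi_{r_k}])_t,\qquad Y_t:=Y_{r_k}+P_k(Y_{r_k})_t.
\]
These Euler schemes have uniformly bounded second moments. At each time they differ from the frozen state by at most $C\sqrt\delta$ in $L^2$. The time argument of the coefficients is not frozen, so the inequalities of Doob and Gronwall give
\[
\bE\|X^\Pi-Y^\Pi\|_\infty^2+\bE\|X-Y\|_\infty^2\le C\delta.
\]

\smallskip
\textbf{\textit{Step 3.}} We couple the schemes block by block. Given the past, with $(Y^\Pi_{r_k},Y_{r_k})=(y,y')$, draw $(P_k^\Pi([y]),P_k([y]))$ from a coupling which realizes the bound \eqref{eq:block}. Because of the rounding, only countably many couplings are needed. Then draw the limit random measures on this block from their conditional law given $P_k([y])$, and use them to form $P_k(y')$. Both schemes keep their laws.

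Put $e_k:=Y^\Pi_{r_k}-Y_{r_k}$ and $\eta_k:=P_k^\Pi([y])-P_k(y')$, and let $\bE_k$ be the conditional expectation given the past. The processes $P_k^\Pi([y])$ and $P_k([y])$ have the same mean. By \eqref{eq:block}, the Lipschitz condition and Doob's inequality,
\[
\big|\bE_k[\eta_k(r_{k+1})]\big|\le C\delta(|e_k|+\delta),\qquad\bE_k\|\eta_k\|_\infty^2\le C\delta^2(1+|y|^2)+C\delta|e_k|^2.
\]
Now $e_{k+1}=e_k+\eta_k(r_{k+1})$ and $M\le1/\delta$. Splitting $e_k$ into its predictable part and its martingale part, we obtain
\[
\bE\max_{j\le k}|e_j|^2\le C\delta+C\delta\sum_{j<k}\bE|e_j|^2.
\]
The discrete Gronwall lemma gives $\bE\max_k|e_k|^2\le C\delta$, and hence $\sum_k\bE\|\eta_k\|_\infty^2\le C\delta$. Thus $\bE\|Y^\Pi-Y\|_\infty^2\le C\delta$, and Step 2 completes the proof. \qed

\end{document}
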